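# The Exact Price of Top-k Truncation for Deterministic Rules, and What Randomization Saves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters report only their best $k$ candidates out of $m$, the elected candidate may have a lower score than the true winner. The worst-case ratio between the two scores is the price of top-$k$ truncation. For every non-constant positional scoring rule and $2\le k\le m-2$, we determine exactly the price of each truncated version of the rule, and the lowest price of any deterministic top-$k$ rule. The latter can be below the ratio previously stated to be optimal. For rules that elect by lottery, we determine the lowest price up to an additive $1$, and its excess over $1$ up to a factor $4$. For Borda, lotteries reduce the price from $\Theta(m/k)$ to $2-\frac{k}{m-1}-O(m^{-1/2})$, and we identify the second-order term when $k$ and $m-k$ both grow. Finally, we show that the deterministic price for maximin is exactly $m-k$.

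## 1 Introduction

Ranking many candidates is hard work, so elections often limit each ballot to $k$ names. If the intended rule maximizes a score, the cost of this limit can be measured by the worst-case ratio between the scores of the true winner and of the elected candidate. Earlier work on truncated ballots follows two lines.

**(i) Interactive elicitation.** Here voters extend their ballots on request. Kalech et al. [6] continue until the winner is known, and Lu and Boutilier [8] guide the process by minimax regret.

**(ii) Non-interactive elicitation.** Here $k$ is fixed and ballots are collected once. Filmus and Oren [5] study the probability of finding the true winner. The score ratio was studied by Ayadi, Ben Amor and Lang [1] and, independently, by Bentert and Skowron [2].

Given a scoring vector $s$, Ayadi et al. give $s^*$ points to each unlisted candidate. Write $s'_j=s_j-s^*$. Their Proposition 1 (we refer throughout to the arXiv version) bounds the price $R$ of this rule by
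$$1-\frac{s_{k+1}}{s_1}+\frac{s_{k+1}}{s_1}\,\frac{ms'_1}{s'_1+\dots+s'_k}\ \le R\le\ 1-\frac{s_{k+1}}{s'_1}+\Big(1+\frac{s^*}{s'_1}\Big)\frac{ms_{k+1}}{s'_1+\dots+s'_k}.\tag{1}$$
For $s^*>0$ the bounds can differ, by a factor tending to $4$ for average-score Borda with $k=o(m)$. For $s^*=0$ both equal
$$1-\frac{s_{k+1}}{s_1}+\frac{ms_{k+1}}{s_1+\dots+s_k}.\tag{2}$$
This is also the guarantee in [2], and on that basis it is stated in [1] to be optimal. However, the construction behind the lower bound in (1) needs $s_m=0$ and $2(s'_1+\dots+s'_k)\le ms'_1$. For maximin, both papers prove the lower bound $m-k$ and leave a gap above it.

Top-$k$ ballots have also been studied under utilitarian and metric distortion [3, 7, 10], where the objective is not a function of the rankings.

Our contribution belongs to the second line. The first three results hold for every non-constant $s$ and $2\le k\le m-2$.

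- We replace (1) by an equality, for every admissible $s^*$ (Theorem 1).
- We find the exact optimum over all deterministic top-$k$ rules (Theorem 2). It can be strictly below (2), even when $s_m=0$.
- We give a randomized rule whose price, for $s_m=0$, is at most
$$1-\frac{s_{k+1}}{s_1}+\frac{ms_{k+1}}{s_1+\dots+s_m}.$$
Compared with (2), the denominator now contains all the scores. This bound, and its version for $s_m>0$, is optimal up to an additive $1$, and its excess over $1$ is optimal up to a factor $4$ (Theorem 3). For Borda we determine the optimum to second order as $\min(k,m-k)\to\infty$ (Theorem 4).
- We close the deterministic gap for maximin, for all $1\le k\le m-1$ (Theorem 5).

Bentert and Skowron also use randomness, but to choose which candidates a voter ranks. Our ballots are always top-$k$, and only the winner is random. Approximating a score in expectation goes back to Procaccia [9], who considers strategyproof rules with complete ballots. Mixing with the uniform lottery is a familiar device in distortion [4].

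Section 2 fixes notation. Sections 3 and 4 treat deterministic and randomized approximations of scoring rules, and Section 5 treats maximin.

## 2 Preliminaries

A *profile* $P$ is a finite list of linear orders over $m$ candidates, and $P_k$ is its top-$k$ truncation. We call $P$ a *completion* of $P_k$. A voter *lists* the candidates in her top $k$ positions. A deterministic *top-$k$ rule* maps $P_k$ to a candidate, and a randomized one maps it to a lottery over candidates.

**Definition 1.** For a score $S$, the *price* of a top-$k$ rule $F$ is
$$R(F)=\sup_P\frac{\max_a S(a,P)}{\mathbb E\,S(F(P_k),P)},$$
where the number of voters is arbitrary. Its infimum over deterministic rules is $R^{\rm det}$, and its infimum over randomized rules is $R^{\rm rand}$.

A *positional scoring rule* has a vector $s_1\ge\dots\ge s_m\ge0$, and we assume $s_1>s_m$. Position $j$ earns $s_j$ points, and $S(a,P)$ is the average number of points that $a$ receives per voter.

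**Definition 2** ([1]). Let $0\le s^*\le s_k$ and $s^*<s_1$. The rule $f_k^{s^*}$ awards $s_j$ points for position $j\le k$ and $s^*$ points to each unlisted candidate. It elects a candidate with the most points, with any tie-breaking.

In lower bounds we let voters carry real weights summing to $1$. Rational weights give ordinary profiles by replication, and real weights follow by continuity. Ties are handled where they arise.

In Sections 3 and 4 we assume $2\le k\le m-2$. We write $x^+=\max(x,0)$ and
$$u=s_{k+1},\qquad v=s_m,\qquad H(z)=u+(s_1-u)z,\qquad L(z)=v+(s_1-v)z.$$
For $0<z\le1$ we have $H(z)\ge L(z)>0$.

## 3 Approximating Scoring Rules Deterministically

### 3.1 Scores Compatible with Truncated Ballots

Fix $s^*$, and put
$$r_j=\frac{s_j-s^*}{s_1-s^*}\quad(j\le k),\qquad \tau=\frac{r_1+\dots+r_k}{m}.$$
Let $p_j(a)$ be the fraction of voters who rank $a$ in position $j$, and define
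$$z_a=\sum_{j\le k}r_jp_j(a),\qquad e_a=\sum_{j\le k}(1-r_j)p_j(a).$$
The rule $f_k^{s^*}$ maximizes $z_a$, and $\sum_a z_a=m\tau$.

Candidate $a$ is listed by a fraction $z_a+e_a$ of the voters, who contribute $s_1z_a+s^*e_a$ to its score. Its lowest and highest scores over all completions are therefore
$$S^-(a)=L(z_a)+(s^*-v)e_a,\qquad S^+(a)=H(z_a)+(s^*-u)e_a.\tag{3}$$
For $a\ne b$, one completion attains both $S^-(a)$ and $S^+(b)$: put $a$ last and $b$ in position $k+1$ wherever they are unlisted.

Let $\eta=1/r_2-1$ if $r_2>0$, and $\eta=0$ otherwise. Let $\gamma(z)=z(1-r_k)/r_k$ for $z<r_k$, and $\gamma(z)=1-z$ for $z\ge r_k$. Note that $\gamma(z)\le1-z$.

**Lemma 1.** *For distinct $a,b$ we have $0\le e_a\le\gamma(z_a)$ and $e_a+e_b\ge\eta(z_a+z_b-1)$. Moreover, $(u-s^*)\eta\le s_1-u$.*

*Proof.* The first claim follows from $z_a+e_a\le1$ and $r_j\ge r_k$. For $2\le j\le k$ we have $1-r_j\ge\eta r_j$, so $e_a\ge\eta(z_a-p_1(a))$. The second claim follows because $p_1(a)+p_1(b)\le1$. Finally, if $\eta>0$ then $\eta=(s_1-s_2)/(s_2-s^*)$, and $u\le s_2$ gives $(u-s^*)\eta\le s_1-s_2\le s_1-u$. ∎

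Our extremal profiles, like those of [1], have two special candidates and are symmetric in the others. In ours, one special candidate may also be listed below the first position. For $0\le z\le\tau$ write
$$Z=Z(z)=\frac{m\tau-z}{m-1}.$$

**Lemma 2.** *Let $a\ne b$. There are weighted top-$k$ profiles with the following parameters.*

1. *For $0\le z\le\tau$: $z_a=z$, $z_c=Z$ for all $c\ne a$, $e_a=0$ and $e_b=\eta(z+Z-1)^+$.*
2. *For $z\in\{\tau,\max(\tau,r_k)\}$: $z_a=z_b=z\ge z_c$ for all $c$, $e_a=0$ and $e_b=\gamma(z)$.*

*Proof.* We first check that
$$Z\le1-z+zr_2\qquad(0\le z\le\tau).\tag{4}$$
Both sides are affine in $z$. At $z=0$, use $m\tau\le k$. At $z=\tau$ we need $\tau(2-r_2)\le1$, which follows from $m\tau\le1+(m-3)r_2$ and $r_2(2-r_2)\le1$.

In both profiles, $a$ is first in a fraction $z$ of the ballots and unlisted elsewhere. Once $b$ is placed, the other $m-2\ge k$ candidates fill the free positions in all ways, with equal weights. Each of them then has $z_c=(m\tau-z_a-z_b)/(m-2)$.

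For part 1, put $b$ first in a fraction $\min(Z,1-z)$ of the ballots. If $z+Z>1$, also put $b$ second, behind $a$, in a fraction $(z+Z-1)/r_2$. By (4), $r_2>0$ in this case and this fraction is at most $z$.

For part 2, if $z\le r_k$, put $b$ in position $k$ in a fraction $z/r_k$ of the ballots. Otherwise $z=\tau>r_k$. Always putting $b$ in position $k$ gives $z_b=r_k<\tau$. Always putting it in the highest free position gives $z_b=1-\tau+\tau r_2\ge\tau$, by (4). A mixture of the two gives $z_b=\tau$ and $e_b=1-\tau$. ∎

### 3.2 Top-k Positional Scoring Rules

If $v\le s^*\le u$, put $\delta=\eta(2\tau-1)^+$ and
$$\Phi=\max\left\{\frac{H(\tau)}{L(\tau)+(s^*-v)\delta},\ \frac{H(\tau)-(u-s^*)\delta}{L(\tau)}\right\}.\tag{5}$$
Otherwise put
$$\Phi=\max\{\varphi(\tau),\varphi(\max(\tau,r_k))\},\quad\text{where}\quad \varphi(z)=\frac{H(z)+(s^*-u)^+\gamma(z)}{L(z)-(v-s^*)^+\gamma(z)}.\tag{6}$$
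The denominator of $\varphi$ is at least $s_1z$, and $\varphi\ge1$ on $(0,1]$. The fractions in (5) are $S^+(a)/S^-(b)$ and $S^+(b)/S^-(a)$ in the profile of Lemma 2(1) with $z=\tau$, so their product is at least $1$. Thus $\Phi\ge1$ in both cases.

**Lemma 3.** $R(f_k^{s^*})\le\Phi$.

*Proof.* Let $x$ be elected, let $y\ne x$, and put $z=z_x$. Then $z\ge\tau$ and $z\ge z_y$. It suffices to show that $S^+(y)/S^-(x)\le\Phi$.

Suppose $v\le s^*\le u$, and put $e=e_y+\eta(z-z_y)$. Lemma 1 gives $S^+(y)\le H(z)-(u-s^*)e$ and $e_x+e\ge\delta$. With $\theta=\min(e_x,\delta)$ we get
$$\frac{S^+(y)}{S^-(x)}\le\frac{H(z)-(u-s^*)(\delta-\theta)}{L(z)+(s^*-v)\theta}.$$
We may assume that the right side exceeds $1$. Replacing $z$ by $\tau$ lowers the denominator at least as much as the numerator, so the fraction does not decrease. The result is monotone in $\theta\in[0,\delta]$, and its endpoint values are those in (5).

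Suppose now $s^*\notin[v,u]$. The numerator of $\varphi$ is non-decreasing, because the slopes of $\gamma$ are at least $-1$ and $s^*<s_1$. Hence (3) and Lemma 1 give $S^+(y)/S^-(x)\le\varphi(z)$. On each of $[\tau,\max(\tau,r_k)]$ and $[\max(\tau,r_k),1]$, the function $\varphi$ is a ratio of affine functions and so is monotone. Since $\varphi(1)=1$, we get $\varphi(z)\le\Phi$. ∎

**Lemma 4.** $R(f_k^{s^*})\ge\Phi$.

*Proof.* For (5), use Lemma 2(1) with $z=\tau$. For (6), use Lemma 2(2). By (3), each fraction in the definition of $\Phi$ equals $S^+(a)/S^-(b)$ or $S^+(b)/S^-(a)$ in the corresponding profile.

Both $a$ and $b$ are co-winners there. To make either one the unique winner, add all ballots that rank it first, with equal and arbitrarily small weights. It remains the unique winner for nearby rational weights. Now complete the profile against it and in favor of the other. ∎

Lemmas 3 and 4 give the exact form of (1).

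**Theorem 1.** *For every non-constant $s$, every $2\le k\le m-2$ and every $s^*$ allowed by Definition 2, $R(f_k^{s^*})=\Phi$. In particular, the price is $H(\tau)/L(\tau)$ if $s^*=s_m$, and also if $s_m\le s^*\le s_{k+1}$ and $\tau\le\frac12$.*

Two rules studied in [1] illustrate the result.

- Average-score Borda has $s_j=m-j$ and $s^*=\frac{m-k-1}2$, so $\tau=\frac{k}{m+k-1}<\frac12$. Its price is exactly $\frac{m-1}{k}$, which is the lower bound in (1).
- Zero-score Harmonic has $s_j=1/j$ and $s^*=0<s_m$. Let $h_k=\sum_{j\le k}1/j$. If $\tau<r_k$, then $kh_k<m$, so $k\le m/2$ and $\varphi$ is non-increasing on $[\tau,r_k]$. The price is therefore always
$$\varphi(\tau)=\frac{m+kh_k}{(k+1)\big(h_k+(1-kh_k/m)^+\big)}.$$
This is smaller than (2) when $kh_k<m$.

### 3.3 Arbitrary Deterministic Rules

In this subsection $s^*=v$, so $S^-(a)=L(z_a)$. Put $\omega=(u-v)\eta$. Then $\omega\le s_1-u$ by Lemma 1, and $\omega>0$ exactly when $s_1>s_2$ and $u>v$.

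If $\tau\le\frac12$ or $\omega=0$, set $\Psi=H(\tau)/L(\tau)$ and $z^*=\tau$. Otherwise let $z_0=\frac{m-1-m\tau}{m-2}$, so that $0<z_0<\tau$ and $z_0+Z(z_0)=1$. On $[z_0,\tau]$ consider the equation
$$\frac{H(z)}{L(Z)}=\frac{H(Z)-\omega(z+Z-1)}{L(z)},\tag{7}$$
which has degree at most two after clearing denominators.

Its two sides are $S^+(a)/S^-(b)$ and $S^+(b)/S^-(a)$ in Lemma 2(1), so they are positive and their product is at least $1$. The left side is strictly increasing in $z$ and the right side is decreasing. The left side is the smaller one at $z_0$, since $z_0<Z(z_0)$, and the larger one at $\tau$. So there is a unique solution $z^*\in(z_0,\tau)$. Let $\Psi$ be the common value there. Then $1\le\Psi<H(\tau)/L(\tau)$.

**Lemma 5.** *Every top-$k$ profile has a candidate $a$ with $S^+(b)\le\Psi S^-(a)$ for all $b\ne a$.*

*Proof.* If $\tau\le\frac12$ or $\omega=0$, take the winner of $f_k^v$ and apply Theorem 1. In the other case, suppose that no such candidate exists.

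Let $x$ maximize $S^+$, and let $y$ maximize $S^+$ among the other candidates. Put $Z'=\max_{c\ne x}z_c$. Then
$$S^+(x)>\Psi L(Z'),\qquad S^+(y)>\Psi L(z_x),\qquad Z'\ge\frac{m\tau-z_x}{m-1}.\tag{8}$$
Write $Z^*=Z(z^*)$. If $z_x\le z^*$, then $Z'\ge Z^*$, and
$$S^+(x)\le H(z^*)=\Psi L(Z^*)\le\Psi L(Z'),$$
contrary to (8). Hence $z_x>z^*$, and the last inequality in (8) gives $z_x+Z'>z^*+Z^*$.

By Lemma 1, and because $z_y\le Z'$ and $\omega\le s_1-u$,
$$S^+(x)+S^+(y)\le H(z_x)+H(Z')-\omega(z_x+Z'-1).$$
Adding the first two inequalities of (8) therefore gives $G(z_x+Z')>0$, where
$$G(t)=2u+(s_1-u)t-\omega(t-1)-\Psi\big(2v+(s_1-v)t\big).$$
But $G(z^*+Z^*)=0$ by (7), and $G$ is non-increasing because $\Psi\ge1$. This is a contradiction. ∎

**Lemma 6.** $R^{\rm det}\ge\Psi$.

*Proof.* Take the profile of Lemma 2(1) with $z=z^*$. If the rule elects $c\ne a$, some completion gives the ratio $S^+(a)/S^-(c)=\Psi$. If it elects $a$, some completion gives $S^+(b)/S^-(a)=\Psi$. ∎

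The two lemmas yield the deterministic optimum.

**Theorem 2.** *For every non-constant $s$ and every $2\le k\le m-2$, $R^{\rm det}=\Psi$. The rule $f_k^{s_m}$ fails to be optimal among deterministic rules exactly when*
$$s_1>s_2,\qquad s_{k+1}>s_m,\qquad\text{and}\qquad \sum_{j\le k}(s_j-s_m)>\tfrac m2(s_1-s_m).$$

The optimum is attained by the rule of Bentert and Skowron [2], which maximizes $S^-(a)/\max_{b\ne a}S^+(b)$. They observed that it is optimal on each profile, and Theorem 2 gives its exact price.

For example, let $s=(4,3,3,3,3,0)$ and $k=4$. The zero-score rule has price $85/52\approx1.635$, as in (2). Equation (7) becomes $16z^2+89z-52=0$, and
$$R^{\rm det}=\frac{63+\sqrt{11249}}{104}\approx1.626.$$
So (2) is not optimal in general. It is optimal for Borda, where $\tau\le\frac12$.

## 4 Approximating Scoring Rules by Lotteries

### 4.1 Positional Scoring Rules

Let $\bar s=\frac1m\sum_{j\le m}s_j$ and $\bar\tau=\frac{\bar s-v}{s_1-v}$, so that $L(\bar\tau)=\bar s$. Define
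$$U=\frac{H(\bar\tau)}{L(\bar\tau)}=1+\frac{(u-v)(s_1-\bar s)}{(s_1-v)\,\bar s}.\tag{9}$$
Our rule elects the winner of $f_k^v$ with probability $\lambda=\frac{s_1-u}{U(s_1-v)}\in[0,1]$. Otherwise it elects a uniformly random candidate.

**Lemma 7.** *This rule has price at most $U$.*

*Proof.* Take $s^*=v$ and $z=\max_a z_a$. By (3), every score is at most $H(z)$. The average score of the candidates is $\bar s$ in every completion, so the rule obtains at least $\lambda L(z)+(1-\lambda)\bar s$. Finally,
$$H(z)=U\big(\lambda L(z)+(1-\lambda)\bar s\big),$$
because these two affine functions have the same slope and agree at $\bar\tau$. ∎

For lower bounds we use Yao's minimax principle [11]. A *scenario* consists of a fixed weighted top-$k$ profile and a random pair $(X,P)$. Here $X$ is a candidate, the *target*, and $P$ is a completion that puts $X$ in position $k+1$ wherever it is unlisted. Put
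$$\Gamma=\mathbb E\,S(X,P),\qquad M=\max_a\mathbb E\,S(a,P)\ \ge\bar s.$$

**Lemma 8.** *$R^{\rm rand}$ is the supremum of $\Gamma/M$ over all scenarios.*

*Proof.* Fix a top-$k$ profile and a lottery $p$. Moving an unlisted $x$ up to position $k+1$ does not decrease $S(x,P)/\sum_a p_aS(a,P)$. So $p$ guarantees the ratio $\rho$ exactly when $\rho\sum_a p_aS(a,P)\ge S(x,P)$ for the finitely many pairs $(x,P)$ allowed in a scenario. By the minimax theorem, such a $p$ exists exactly when $\rho M\ge\Gamma$ for every distribution on these pairs. Real voter weights do not change the supremum, since $\Gamma/M$ is continuous in them. ∎

**Lemma 9.** *We have*
$$R^{\rm rand}\ge\frac{s_1+\dots+s_k+(m-k)u}{m\bar s}\ge\frac u{\bar s}.\tag{10}$$
*Further, for $2\le g\le\min(k,m-k)$ let $\alpha=\frac{s_1+\dots+s_g}g$ and $\beta=\frac{u+s_{m-g+2}+\dots+s_m}g$. If $\beta\le\bar s$, then*
$$R^{\rm rand}\ge1+\frac{(u-\beta)(\alpha-\bar s)}{(\alpha-\beta)\,\bar s}.\tag{11}$$

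*Proof.* For (10), take one voter for each complete ranking. Choose $X$ uniformly and move it to position $k+1$ wherever it is unlisted. Then $M=\bar s$ by symmetry, and $m\Gamma=s_1+\dots+s_k+(m-k)u$.

For (11), note that $\alpha>\bar s$ because $s$ is not constant. Choose $X$ uniformly from a set $B$ of $g$ candidates. A fraction $t=\frac{\bar s-\beta}{\alpha-\beta}$ of the voters put $B$ in the first $g$ positions. The other voters list no member of $B$. They put $X$ in position $k+1$ and the rest of $B$ in the last $g-1$ positions. All orders of $B$ and all orders of its complement are used with equal weights.

Each member of $B$ has expected score $t\alpha+(1-t)\beta=\bar s$. The other candidates have equal expected scores, and all scores sum to $m\bar s$, so $M=\bar s$. Finally, $\Gamma=t\alpha+(1-t)u=\bar s+(1-t)(u-\beta)$. ∎

**Theorem 3.** *For every non-constant $s$ and every $2\le k\le m-2$,*
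$$\max\Big\{U-1,\ 1+\frac{U-1}4\Big\}\le R^{\rm rand}\le U.$$

*Proof.* The upper bound is Lemma 7. Since $(s_1-u)\bar\tau\le\bar s$, we have $U\le u/\bar s+1$, so (10) gives $R^{\rm rand}\ge U-1$.

It remains to show that one of the lower bounds on $(R^{\rm rand}-1)\bar s$ from Lemma 9 is at least $(U-1)\bar s/4$. These bounds and $(U-1)\bar s$ are invariant under translation of $s$ and scale linearly with $s$. So we may assume $s_1=1$ and $v=0$, and the goal becomes $u(1-\bar s)/4$.

If $\bar s\le u/2$, then (10) gives $u-\bar s\ge u/2$, which suffices. Otherwise apply (11) with $g=2$, $\alpha=\frac{1+s_2}2$ and $\beta=\frac u2$. It gives at least $\frac u2(1-\bar s/\alpha)$, which reaches the goal if $\bar s(3-s_2)\le1+s_2$. This inequality follows from
$$m\bar s\le(1+2s_2)+(m-4)s_2,$$
together with $(1+2s_2)(3-s_2)\le4(1+s_2)$, $s_2(3-s_2)\le1+s_2$ and $m\ge4$. ∎

Lemmas 7 and 9 give the following for particular rules.

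- For $k'$-approval with $k<k'<m$, $R^{\rm rand}=m/k'$ exactly, whereas $R^{\rm det}=m/k$.
- For Harmonic, $R^{\rm rand}$ lies between $\frac m{(k+1)h_m}$ and $\frac m{(k+1)h_m}+1$.
- Let $s_j=\psi(j/m)$ for a fixed continuous, non-increasing, non-constant $\psi\ge0$ on $[0,1]$. Then $R^{\rm rand}=U-o(1)$ as $\min(k,m-k)\to\infty$. Indeed, take $g\to\infty$ with $g=o(m)$ in (11). Then $\alpha\to\psi(0)$ and $\beta\to\psi(1)$, and we compare with (9).

### 4.2 Borda

Put $N=m-1$ and scale the Borda vector to $s_j=(m-j)/N$. Then $\bar s=\frac12$, $u=1-k/N$ and $U=1+u$. Define
$$\kappa=u(1-u)N=\frac{k(m-k-1)}{m-1},\qquad\varepsilon=\frac{\sqrt\kappa}N=\frac{u(1-u)}{\sqrt\kappa}.$$
The number $\kappa$ lies between $\frac12\min(k,m-k-1)$ and $\min(k,m-k-1)$. Below, $o(1)$ refers to $\kappa\to\infty$, uniformly in everything else.

Consider a scenario, and put $q_a=\Pr(X=a)$. Draw a voter according to the weights, independently of $(X,P)$, and let $\sigma_a$ be the points she gives to $a$. Define
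$$t_a=\Pr(a\text{ listed}),\qquad D_a=\mathbb E[(1-\sigma_a)\mathbf 1_{a\text{ listed}}],\qquad Y_a=\mathbb E[\sigma_a\mathbf 1_{a\text{ unlisted}}].$$
The expected score of $a$ is $\mu_a=t_a-D_a+Y_a$. The top-$k$ ballot is independent of $X$, so $\Gamma=\sum_aq_a\big(t_a-D_a+u(1-t_a)\big)$. Equivalently,
$$\Gamma=u+(1-u)\sum_aq_a\mu_a-\Delta,\quad\text{where}\quad\Delta=\sum_aq_a\big(uD_a+(1-u)Y_a\big).\tag{12}$$

**Lemma 10.** $R^{\rm rand}\le1+u-\big(\frac{2\sqrt2}3-o(1)\big)\varepsilon$.

*Proof.* Let $\kappa>16$. By Lemma 8, and since $2\sqrt2/3<1$, we only need to consider scenarios with $\Gamma/M\ge1+u-\varepsilon$. For these, (12) gives
$$\Delta+(1-u)\sum_aq_a(M-\mu_a)+(2u-\varepsilon)\big(M-\tfrac12\big)\le\frac\varepsilon2.\tag{13}$$

We first show that most targets are listed about half of the time. We have $\varepsilon\le u$ and
$$|t_a-\tfrac12|\le D_a+Y_a+(M-\mu_a)+(M-\tfrac12).$$
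So (13) implies $\sum_aq_a|t_a-\frac12|\le\frac{\varepsilon}{2u(1-u)}=\frac1{2\sqrt\kappa}$. Put $\zeta=\kappa^{-1/4}$ and $\xi=\frac12-\zeta$. Number the candidates with $|t_a-\frac12|\le\zeta$ as $1,\dots,h$, with $q_1\ge\dots\ge q_h$. By Markov's inequality, $Q=q_1+\dots+q_h\ge1-\zeta/2$.

Next we bound $\Delta$ from below. Write $Y_i=uq_i(1-t_i)+Y'_i$, where $Y'_i$ is the contribution of the event $X\ne i$. Suppose the voter lists $\ell$ of the candidates $1,\dots,i$ and omits $\ell'=i-\ell$ of them. Since positions are distinct:

- the values $1-\sigma_j$ of the listed ones sum to at least $(\ell^2-\ell)/(2N)$;
- the values $\sigma_j$ of the unlisted ones other than $X$ sum to at least $(\ell'^2-3\ell')/(2N)$.

Both $\mathbb E\ell$ and $\mathbb E\ell'$ are at least $\xi i$. By Jensen's inequality, both $\sum_{j\le i}D_j$ and $\sum_{j\le i}Y'_j$ are at least $(\xi^2i^2-3i)/(2N)$. Summation by parts, which applies because $q_i$ is non-increasing, gives
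$$N\Delta\ge\sum_{i\le h}q_i\,\frac{\xi^2(2i-1)-3}2+\xi\kappa\sum_{i\le h}q_i^2\ \ge\ \xi^2\sum_{i\le h}(iq_i+2\kappa q_i^2)-2.$$
Let $g=\sqrt{8\kappa}$. Completing the square gives $iq_i+2\kappa q_i^2\ge gq_i-((g-i)^+)^2/(8\kappa)$. Also $\sum_{i\ge1}((g-i)^+)^2\le g^3/3$. Hence
$$N\Delta\ge\xi^2g\big(Q-\tfrac13\big)-2\ge\big(\tfrac{\sqrt2}3-o(1)\big)\sqrt\kappa.$$

Finally, $\Delta\le u$ by (13), and $M\ge\frac12$. So (12) gives $\Gamma/M\le1-u+(u-\Delta)/M\le1+u-2\Delta$. ∎

**Lemma 11.** $R^{\rm rand}\ge1+u-\big(\frac{2\sqrt2}3+o(1)\big)\varepsilon$.

*Proof.* Let $g=\lceil\sqrt{8\kappa}\rceil$, which is at most $\min(k,m-k)$ for large $\kappa$. Choose the target $i\in\{1,\dots,g\}$ with probability $q_i=\frac{2(g+1-i)}{g(g+1)}$.

We describe the voter weights through a random voter. She lists each $i\le g$ independently, with a probability $t_i$ fixed below. These listed candidates take the first positions, with smaller indices higher. The target, if unlisted, takes position $k+1$. The other unlisted candidates among $1,\dots,g$ take the last positions, with smaller indices lower. The remaining $m-g$ candidates fill the free positions in a uniformly random order attached to the voter. Her top-$k$ ballot does not depend on the target.

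Given that $i$ is listed, it expects $1-d_i$ points. Given that it is unlisted, it expects $y_i$ points. Here
$$d_i=\frac1N\sum_{j<i}t_j,\qquad y_i=uq_i+\frac1N\sum_{j<i}(1-t_j)(1-q_i-q_j).$$
Both depend only on $t_1,\dots,t_{i-1}$, and both are at most $g/N+2/g=o(1)$. We can therefore set, successively,
$$t_i=\frac{1/2-y_i}{1-d_i-y_i}=\frac12+o(1).$$
This makes $\mu_i=\frac12$ for all $i\le g$. By symmetry the other candidates also have expected score $\frac12$. So $M=\frac12$, and (12) gives $\Gamma/M=1+u-2\Delta$.

We have $D_i=t_id_i$ and $Y_i=(1-t_i)y_i$. Also $\sum_i iq_i=\frac{g+2}3$ and $\sum_iq_i^2\le\frac4{3g}$. Therefore
$$N\Delta\le\big(\tfrac14+o(1)\big)\sum_{i\le g}(iq_i+2\kappa q_i^2)\le\big(\tfrac{\sqrt2}3+o(1)\big)\sqrt\kappa.$$
Lemma 8 completes the proof. ∎

**Theorem 4.** *For Borda, as $\min(k,m-k)\to\infty$,*
$$R^{\rm rand}=2-\frac k{m-1}-\Big(\frac{2\sqrt2}3+o(1)\Big)\sqrt{\frac{k(m-k-1)}{(m-1)^3}}.$$
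*Moreover, $0\le2-\frac k{m-1}-R^{\rm rand}=O(m^{-1/2})$, uniformly for $2\le k\le m-2$.*

*Proof.* Lemmas 10 and 11 give the first claim, and Lemma 7 gives $R^{\rm rand}\le U$. The uniform error bound follows from the first claim once $\kappa$ exceeds an absolute constant. For smaller $\kappa$, (10) gives $U-R^{\rm rand}\le uk/m\le\kappa/N=O(1/m)$. ∎

By comparison, Theorem 2 confirms that $R^{\rm det}=\Theta(m/k)$ for Borda.

## 5 Approximating Maximin

In this section $1\le k\le m-1$, and scores are not divided by the number of voters. Let $N_P(a,b)$ be the number of voters who prefer $a$ to $b$. The maximin score is $S(a,P)=\min_{b\ne a}N_P(a,b)$.

Let $N_k(a,b)$ count the voters who list $a$ and either list $b$ lower or omit it. The rule $\mathit{Maximin}_k$ of [1] maximizes $\min_{b\ne a}N_k(a,b)$. Let $w$ be this maximum. The elected candidate has score at least $w$ in every completion.

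The upper bound $m-k+1$ on the price of this rule is stated in [1]. The argument there assumes that completing a profile raises the true winner's score by at most $m-k$. This can fail when the profile is replicated, so we use a different argument.

**Lemma 12.** *$S(y,P)\le(m-k)w$ for every candidate $y$ and every completion $P$.*

*Proof.* For each $a$, choose $\pi(a)\ne a$ with $N_k(a,\pi(a))\le w$. Say that a voter is *charged to* $a$ if she is counted in $N_k(a,\pi(a))$. At most $w$ voters are charged to each candidate. Let $C$ be the weakly connected component of $y$ in the graph with arcs $a\to\pi(a)$, and put $d=m-k$.

Suppose $|C|>d$. Starting from the arc $y\to\pi(y)$, and ignoring directions, grow a tree in $C$ with $d+1$ vertices and $d$ arcs. These arcs have distinct tails. So exactly one vertex $b$ of the tree is not a tail, and $b\ne y$.

Consider a voter who prefers $y$ to $b$, and let $a$ be her favorite vertex of the tree. Then $a\ne b$, so $\pi(a)$ is in the tree and she ranks it below $a$. She also lists $a$, since she omits only $d$ candidates. Thus she is charged to one of the $d$ tails, and $N_P(y,b)\le dw$.

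Suppose now $|C|\le d$. A voter who lists a member of $C$ is charged to the first one she lists, so there are at most $|C|w$ such voters. Let $\nu$ be the number of other voters. Each is charged to her top candidate, so $\nu\le(m-|C|)w$.

Each of these $\nu$ voters lists $k$ of the $m-|C|\ge k$ candidates outside $C$. So some $b\notin C$ is listed by at least $\nu k/(m-|C|)$ of them, and those voters prefer $b$ to $y$. Therefore
$$N_P(y,b)\le|C|w+\nu\Big(1-\frac k{m-|C|}\Big)\le(m-k)w.\qquad∎$$

**Theorem 5.** *For maximin and $1\le k\le m-1$,*
$$R(\mathit{Maximin}_k)=R^{\rm det}=m-k\qquad\text{and}\qquad R^{\rm rand}\ge\frac{m(m-k)}{2m-k-1}>\frac{m-k}2.$$

*Proof.* Lemma 12 gives $R(\mathit{Maximin}_k)\le m-k$. The deterministic lower bound is known [1, 2], and we recall the construction of [1]. Take the $m$ cyclic shifts of a ranking, and form $P^x$ by moving $x$ to position $k+1$ wherever it is unlisted.

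Each candidate is listed $k$ times, so $S(x,P^x)\ge m-k$. Each $a\ne x$ is above its cyclic predecessor in at most one ballot, so $S(a,P^x)\le1$. Against a deterministic rule, choose an $x$ that is not elected. Against a lottery, choose an $x$ of probability at most $1/m$. The ratio is then at least $(m-k)\big/\big(\frac{m-k}m+\frac{m-1}m\big)$. ∎

## 6 Conclusion

We have determined the deterministic price of top-$k$ truncation for every non-constant scoring vector with $2\le k\le m-2$, and for maximin with every $k$. Lotteries affect these rules very differently: they bring the price for Borda below $2$, but gain less than a factor $2$ for maximin.

We have not determined the exact randomized price for a general scoring vector, nor for maximin. The proof of Theorem 4 suggests that an exact answer for scoring rules will involve non-uniform distributions of the target.
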